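# On the Scarcity of Optimal Permutations in the Order-based Representation of the Clique Covering Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every graph has a permutation of vertices for which greedy clique covering (GCC) is optimal. We show how far this guarantee can be strengthened. First, we prove that the least number of optimal permutations of an $n$-vertex graph lies between $(\ln n)^{(1-o(1))n}$ and $(\ln n)^{(2+o(1))n}$. Hence, a random permutation can be optimal with probability only $(n!)^{-1+o(1)}$. Among graphs with clique covering number $k \le cn/(\ln^2 n \ln\ln n)$, for a small absolute constant $c$, the least number is $(\Theta(n/k))^n$. In this range, the block permutations from the existence proof can be, up to a factor $2^{O(n)}$, all the optimal permutations there are. Secondly, we show that the scarcity persists in sparse graphs. For fixed $r \ge 16$, there are arbitrarily large graphs with planted $r$-cliques and $o(n^2)$ edges in which at most $(n!)^{6/\sqrt r}$ permutations come within a factor $1+r^{-3/2}$ of the optimum.

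**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; I.2.8 [Problem Solving, Control Methods, and Search]: Heuristic methods

**General Terms:** Algorithms, Theory

**Keywords:** Clique Covering, Order-based Representation, First Fit, Planted Cliques, Probabilistic Method

## 1. INTRODUCTION

Let $G=[V,E]$ be a graph with $n$ vertices. A *clique covering* is a partition of $V$ into classes that induce cliques, and $\vartheta(G)$ is the least number of classes in one. *Greedy clique covering* (GCC) reads the vertices in the order of a permutation $P$. It puts each vertex into the oldest class to whose current members it is completely adjacent, and opens a new class if there is none. We call $P$ *optimal* if GCC uses $\vartheta(G)$ classes, and write $\mathrm{opt}(G)$ for the number of optimal permutations. Let $f(n)$ be the minimum of $\mathrm{opt}(G)$ over all $n$-vertex graphs, and $f(n,k)$ the minimum over those with $\vartheta(G)=k$.

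Chalupa [3, Theorem 1] justified permutations as genotypes for this problem by proving that $\mathrm{opt}(G)\ge 1$. The proof lists the classes of an optimal covering as consecutive blocks. One might expect this to be wasteful, since GCC usually tolerates much interleaving of the blocks. If a fraction $2^{-O(n)}$ of the permutations were always optimal, for instance, then random restarts of GCC would be a singly exponential exact algorithm.

In this work, we show that the block argument is close to the best possible. There are absolute constants $c,C>0$ such that, for all large $n$,

$$\Big(\frac{n}{ek}\Big)^n\le f(n,k)\le\Big(\frac{Cn}{k}\Big)^n \qquad\text{whenever } 1\le k\le \frac{cn}{\ln^2 n\,\ln\ln n},$$

and

$$\big((1-o(1))\ln n\big)^n\le f(n)\le \big(C\ln^2 n\,\ln\ln n\big)^n .$$

In particular, $\ln f(n)=\Theta(n\ln\ln n)$, whereas $\ln n!\sim n\ln n$. We also give versions for bounded degree and for planted cliques of constant size. Since GCC on $G$ is First Fit coloring of $\overline G$, all results translate to greedy coloring.

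## 2. RELATED WORK

The block argument comes from graph coloring, where it underlies the iterated greedy (IG) heuristic of Culberson and Luo [6]. Chalupa [3] transferred it to GCC. Later work established polynomial convergence of block-based search on some graph classes, as well as instances on which it gets stuck [4, 5]. These papers study the search dynamics and do not determine how few optimal genotypes a graph can have.

Another line of work concerns First Fit in a typical random order. Kučera [11] constructed graphs with chromatic number $O(n^\varepsilon)$ on which it uses $\Omega(n/\log n)$ colors in expectation. For forests, the worst case is $\Theta(\log n/\log\log n)$ colors [2, 7], and [12] reviews recent progress. Our question concerns the extreme tail of the same distribution. Disjoint copies of one fixed bad graph give only a probability $2^{-\Theta(n)}$ of optimality.

The strongest bound on $f(n)$ that we could extract from the literature comes from the weak Bruhat order. Take vertices $a_1,\dots,a_m,b_1,\dots,b_m$ and edges $a_ib_j$ for $j\le i$. A permutation is optimal exactly when every inversion in its order of the $a_i$ is also an inversion in its order of the $b_i$. Hammett and Pittel [8] studied the probability of this event, and Boretsky et al. [1] proved that it is $\exp(-(1/2+o(1))m\ln m)$. This yields $f(n)\le (n!)^{3/4+o(1)}$. We lower the exponent from $3/4$ to $0$ and find the order of the next term.

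Two of our tools are standard: the first-moment argument for expansion of random graphs (see [9]), and inversion tables [10, Section 5.1.1].

## 3. THE NUMBER OF OPTIMAL PERMUTATIONS

In this section, we count the permutations supplied by the block argument and state the condition that we use to exclude others. We write $[r]=\{1,\dots,r\}$.

### 3.1 Block Permutations

The following is the counting form of the argument in [3, 6].

**Theorem 1.** *We have $f(n,k)\ge k!\,(n/(ek))^n$ and $f(n)\ge((1-o(1))\ln n)^n$.*

**Proof.** Let $V_1,\dots,V_k$ be an optimal covering. List its classes as blocks, in any order and with any order inside each block. Once a vertex opens a class, the remaining vertices of its block all fit into that class. Hence each block opens at most one class, and the permutation is optimal. By $m!\ge(m/e)^m$ and convexity,

$$\mathrm{opt}(G)\ge k!\prod_i|V_i|!\ge k!\,(n/(ek))^n .$$

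Put $r=n/k$. If $r\ge e\ln n$, this is at least $(\ln n)^n$. Otherwise $a=\ln(k/e)=(1-o(1))\ln n$. Since $k!\ge e^{ak}$ and $e^{x-1}\ge x$, the bound is at least $(re^{a/r-1})^n\ge a^n$. □

### 3.2 A Necessary Condition

**Lemma 1.** *Suppose that GCC outputs classes $A$ and $B$, and that the first vertex of $A$ precedes the first vertex of $B$. Then each $v\in B$ is preceded by a non-neighbor in $A$.*

**Proof.** When $v$ is read, the class $A$ is open and is older than $B$. If $v$ were adjacent to all its current members, then $v$ would join $A$ or a still older class. □

To make optimal permutations rare, we therefore want many vertices that are adjacent to almost all of another planted clique. The difficulty is that such vertices tend to create new optimal coverings, by replacing the few vertices that they miss. We arrange that each replacement forces further replacements, until too many are needed to form a clique.

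## 4. GRAPHS WITH PLANTED CLIQUES AND DECOYS

In Sections 4, 5.1 and 5.2, $n=kr$ is sufficiently large, $\lambda=\ln n$, $r\ge2$, and

$$r\ge 2^{18}\lambda^2\ln r. \tag{1}$$

Put $S=\lceil\log_2\lambda\rceil$ and $t=r/2^{S+12}$. Then $\lambda\le 2^S<2\lambda$ and $t\ge32\lambda\ln r$. For $s\in[S]$, put

$$N_s=2^{s(s+7)},\qquad p_s=2^{-11s},\qquad \delta=\sum_{s=1}^S p_s\le2^{-10}.$$

### 4.1 The Construction

The vertex set is $[k]\times[r]$. The vertex $(i,b)$ lies in *row* $i$ and *column* $b$. Every row is a clique. The other edges are generated in two independent stages.

**Stage 1.** For each $s\in[S]$, introduce $N_s$ *types* of *level* $s$. For every type $\tau$ of level $s$, choose uniformly random permutations $\sigma_{\tau,0},\dots,\sigma_{\tau,s}$ of $[r]$, all independently. Put

$$M_\tau(b)=\{\sigma_{\tau,0}(b),\dots,\sigma_{\tau,s}(b)\}.$$

**Stage 2.** Independently for each vertex $v=(j,b)$ and each row $i\ne j$, make $v$ a *decoy* for row $i$ of at most one type. Each type $\tau$ of level $s$ is chosen with probability $p_s/N_s$, so $v$ becomes a decoy for row $i$ with probability $\delta$. If type $\tau$ is chosen, we call $\{i\}\times M_\tau(b)$ the *gap* of $v$ in row $i$.

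Two vertices in different rows are adjacent if and only if all of the following hold:

- they lie in different columns;
- at least one of them is a decoy for the row of the other;
- neither lies in a gap of the other.

Each column is an independent set, so no clique has more than $r$ vertices.

### 4.2 Properties of the Gaps

Call a nonempty set $Y\subseteq[r]$ *closed* if every $b\in Y$ has a type $\tau$ with $M_\tau(b)\subseteq Y$.

We use the following fact about Stage 1. If $|Y|=zr$, then any $m$ specified entries $\sigma_{\tau,h}(b)$, with distinct triples $(\tau,h,b)$, all lie in $Y$ with probability at most $z^m$. Also, there are at most $(e/z)^{|Y|}$ sets of this size.

**Lemma 2.** *With probability at least $0.88$, both of the following hold.*

*(a) Every closed set has more than $t$ elements.*

*(b) For each $s\in[S]$ and all disjoint $X,Y\subseteq[r]$ of size $\lceil r/2^s\rceil$, there are $b\in X$ and a type $\tau$ of level $s$ with $M_\tau(b)\subseteq Y$.*

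**Proof.** (a) Fix $Y$ of size $y\le t$ and let $z=y/r\le2^{-S-12}$. Sum over the choices of one type for each $b\in Y$. The probability that $Y$ is closed is at most

$$\Big(\sum_s N_sz^{s+1}\Big)^y=\Big(z\sum_s(2^{s+7}z)^s\Big)^y\le (z/31)^y .$$

Thus (a) fails with probability at most $\sum_{y\ge1}(e/31)^y<0.1$.

(b) Fix $s,X,Y$ and let $y=\lceil r/2^s\rceil$. For a type $\tau$ of level $s$, reveal its permutations on $\lceil y/2\rceil$ elements of $X$, one element at a time. Before each step, every permutation has at least $y/2$ unused values in $Y$. So the step gives $M_\tau(b)\subseteq Y$ with conditional probability at least $2^{-(s+1)^2}$. The probability that all steps fail for all types of level $s$ is at most

$$\exp\big(-\tfrac y2N_s2^{-(s+1)^2}\big)\le\exp(-4\cdot2^sy).$$

There are at most $(e2^s)^{2y}\le\exp(2\cdot2^sy)$ pairs $X,Y$. Thus (b) fails with probability at most $\sum_{s\ge1}\exp(-2^{s+1})<0.02$. □

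## 5. ANALYSIS OF GCC ON GRAPHS WITH DECOYS

We first use property (a) to show that the rows form the only optimal covering. We then use property (b) to show that few permutations lead to it.

### 5.1 Uniqueness of the Optimal Covering

The *parts* of a clique are its nonempty intersections with the rows. Of any two parts, at least one consists entirely of decoys for the row of the other. Otherwise, we could pick a non-decoy from each, and these two vertices would be non-adjacent.

**Lemma 3.** *The probability that (a) holds and the graph has an $r$-clique other than a row is $o(1)$.*

**Proof.** Let $L=\lceil4\ln r\rceil$. We have $2\le L$ and $L+1\le5\ln r$.

*Step 1: small parts.* Fix $l\in[k]$ and $h\in[r]$ with $l\ge L$ and $hl\ge4\lambda$. There are at most $k^lr^{hl}\le e^{hl^2/2}$ ways to choose $l$ sets of size $h$ in distinct rows. For each two of these sets, the decoy condition above holds with probability at most $2\delta^h\le e^{-4h}$. These events are independent. So the union of the sets is a clique with probability at most $e^{-2hl(l-1)}\le e^{-hl^2}$. The probability that any choice gives a clique is at most $e^{-hl^2/2}\le n^{-4}$.

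There are at most $n$ pairs $(h,l)$. Hence, with probability $1-o(1)$, the $l$-th largest part of every clique has fewer than $4\lambda/l$ vertices for all $l\ge L$. Outside its $L$ largest parts, every clique then has at most

$$\sum_{L<l<4\lambda}\frac{4\lambda}l\le4\lambda\ln(4\lambda)\le t/2 \tag{2}$$

vertices. Assume this and (a) in Step 2.

*Step 2: the structure of another $r$-clique.* Let $K$ be an $r$-clique that is not a row. It has exactly one vertex in each column. Choose a tournament $T_K$ on the rows that meet $K$, such that an arc $j\to j'$ implies that all vertices of $K$ in row $j$ are decoys for row $j'$. Let $R_0$ consist of the rows of the $L$ largest parts, or of all parts if there are fewer. We define a row $i$ and a set of columns $Y$ as follows.

- If $T_K$ has a sink, let $i$ be that sink. Let $Y$ consist of the columns in which the vertex of $K$ is outside row $i$. Each such vertex $(j,b)$ is a decoy for row $i$, say of type $\tau$. Its gap contains no vertex of $K$, so $M_\tau(b)\subseteq Y$. Thus $Y$ is closed.
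- If $T_K$ has no sink, let $Y=[r]$. If the subtournament on $R_0$ has a sink, let $i$ be an out-neighbor of that sink in $T_K$. Otherwise, take any $i\in R_0$.

In both cases $y=|Y|>t$. Let $T$ be the subtournament on $R_0\cup\{i\}$. Let $Y'$ consist of those $b\in Y$ for which the vertex $(j(b),b)$ of $K$ has $j(b)\in R_0$. By (2), $|Y'|\ge y/2$. For each $b\in Y'$, we have:

1. The row $j(b)$ has positive out-degree in $T$, and $(j(b),b)$ is a decoy for all its out-neighbors in $T$.
2. If $Y\ne[r]$, then $i$ is one of these out-neighbors, and the gap of $(j(b),b)$ in row $i$ lies in $\{i\}\times Y$.

*Step 3: this structure is unlikely.* We bound the unconditional probability, over both stages, that such a structure exists. Fix $i,R_0,T,Y,Y'$ and the map $j(\cdot)$. Let $z=y/r$, and let $d(j)$ denote out-degree in $T$.

The first condition holds for all $b\in Y'$ with probability at most $\prod_{b\in Y'}\delta^{d(j(b))}$. Given Stage 2, the second has probability at most $z^{2|Y'|}$. Indeed, if $Y\neq[r]$, it confines at least two entries of the Stage 1 permutations to $Y$ for each $b\in Y'$. If $Y=[r]$, then $z=1$.

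A tournament has at most $2d+1$ vertices of out-degree $d$, and $\sum_{d\ge1}(2d+1)\delta^d\le2^{-8}$. Summing over $j(\cdot)$ therefore gives at most

$$(2^{-8}z^2)^{|Y'|}\le(z/16)^y .$$

There are at most $(2e/z)^y$ pairs $Y,Y'$ with $|Y|=y$. There are at most $k^{L+1}2^{(L+1)^2}\le e^{30\lambda\ln r}$ choices of $i,R_0,T$. Since $e/8<1/e$ and $t\ge32\lambda\ln r$, the total probability is at most

$$e^{30\lambda\ln r}\sum_{y>t}(e/8)^y\le 2e^{30\lambda\ln r-t}=o(1). \qquad\square$$

### 5.2 Permutations That Lead to the Planted Covering

Let $Z$ be the number of permutations for which the classes output by GCC are the rows. We show that each inversion within a column, relative to the order of the rows, gives a decoy a chance to spoil the permutation.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for every outcome of Stage 1 satisfying (b), the expectation of $Z$ over Stage 2 is at most $(C_0r)^n$.*

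**Proof.** Fix a permutation $P$. Write $i\prec j$ if the first vertex of row $i$ precedes that of row $j$. For $u=(i,b)$, let

$$x(u)=\big|\{j: i\prec j\text{ and }(j,b)\text{ precedes }u\}\big|.$$

Let $\ell(u)$ be the least level of a type $\tau$ such that all of $\{i\}\times M_\tau(b)$ comes strictly after $u$. Fix such a type $\tau(u)$ of that level, and put

$$q(u)=p_{\ell(u)}/N_{\ell(u)},\qquad w(u)=4/q(u).$$

If there is no such type, put $\ell(u)=\infty$, $q(u)=0$ and $w(u)=k$.

*Step 1: most levels are small.* For $s\in[S]$, a row has fewer than $2\lceil r/2^s\rceil\le4r/2^s$ vertices with $\ell(u)>s$. Otherwise, let $X$ and $Y$ be the columns of the first and the last $\lceil r/2^s\rceil$ of them. Property (b) would give one of the first a level at most $s$. Consequently, in each row,

$$\sum_u\ln w(u)\le\frac{4r}{2^S}\ln k+\sum_{s=1}^S\frac{8r}{2^s}\ln\big(4\cdot2^{s(s+18)}\big)\le C_1r, \tag{3}$$

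where $C_1$ is absolute. Here we used $\ln k\le2^S$.

*Step 2: one pair of rows.* Fix $i\prec j$. Put $q_b=q(i,b)$ if $(j,b)$ precedes $(i,b)$, and $q_b=0$ otherwise. Let $Q=\sum_bq_b$. Let $U$ be the set of columns $b$ for which $(j,b)$ lies in a gap of some vertex of row $i$.

Say that the pair $i,j$ *spoils* $P$ if, for some $b\notin U$ with $q_b>0$, the vertex $v=(j,b)$ is a decoy of type $\tau(i,b)$ for row $i$. In that case, the only non-neighbors of $v$ in row $i$ are $(i,b)$ and the gap of $v$. All of them come after $v$. By Lemma 1, GCC does not output the rows.

The set $U$ depends only on the choices made for vertices of row $i$ towards row $j$. Given these choices, the pair fails to spoil $P$ with probability at most

$$\prod_{b\notin U}(1-q_b)\le\exp\Big(-Q+\sum_{b\in U}q_b\Big).$$

If $(i,a)$ is a decoy for row $j$ with a type $\tau$ of level $s$, put $\xi_a=\sum_{h=0}^sq_{\sigma_{\tau,h}(a)}$. Otherwise, put $\xi_a=0$. The $\xi_a$ are independent, and $\sum_{b\in U}q_b\le\sum_a\xi_a$.

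At level $s$, we have $\xi_a\le(s+1)\delta\le s\ln2$, so $e^{\xi_a}-1\le2^s\xi_a$. Since each $\sigma_{\tau,h}$ is a bijection,

$$\sum_a\mathbb E\big[e^{\xi_a}-1\big]\le Q\sum_sp_s2^s(s+1)\le Q/2 .$$

Thus $\mathbb E\exp(\sum_a\xi_a)\le e^{Q/2}$, and the pair fails to spoil $P$ with probability at most $e^{-Q/2}$.

*Step 3: all pairs.* Different pairs of rows use independent choices, and their values of $Q$ add up to $\sum_uq(u)x(u)$. Moreover,

$$e^{-q(u)x(u)/2}\le \frac{w(u)^2}{(1+x(u))^2}.$$

For $q(u)>0$, this follows from $1+x\le(4/q)e^{qx/4}$. For $q(u)=0$, it follows from $x(u)<k$. By (3), the probability that $P$ is counted by $Z$ is at most

$$e^{2C_1n}\prod_u(1+x(u))^{-2}.$$

Finally, $P$ is determined by the order $\prec$, the sequence of columns of its entries, and the numbers $x(u)$. Indeed, to recover the order inside a column, insert its vertices from the $\prec$-last row to the $\prec$-first. Exactly $x(u)$ of the vertices already inserted precede $u$. Hence

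$$\mathbb EZ\le k!\;r^n\,e^{2C_1n}\Big(\sum_{x\ge0}(1+x)^{-2}\Big)^n .$$

Since $k!\le e^{k\lambda}\le e^n$, the lemma follows. □

### 5.3 The Least Number of Optimal Permutations

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$.*

*(i) If $n=kr$, where $r\ge2$ satisfies (1), then some $n$-vertex graph $G$ has $k$ disjoint $r$-cliques, no other clique of size at least $r$, and $\mathrm{opt}(G)\le(Cr)^n$.*

*(ii) If $1\le k\le n/(2^{21}\ln^2n\,\ln\ln n)$, then $f(n,k)\le(Cn/k)^n$.*

*(iii) $f(n)\le(C\ln^2n\,\ln\ln n)^n$.*

**Proof.** (i) By Lemmas 2 and 3, with probability at least $0.88-o(1)$, property (b) holds and the rows are the only $r$-cliques. The rows then form the unique optimal covering, so $\mathrm{opt}(G)=Z$. By Lemma 4 and Markov's inequality, the probability that (b) holds and $Z>2(C_0r)^n$ is at most $1/2$. So a suitable graph exists.

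(ii) Let $r=\lfloor n/k\rfloor\ge2^{20}\ln^2n\,\ln\ln n$. As $r/\ln r$ is increasing, (1) holds for $kr$ vertices. Take the graph from (i) and add $n-kr<k$ vertices adjacent to all others. They always lie in the first class and do not affect the classes of the other vertices. So $\vartheta$ remains $k$, and $\mathrm{opt}$ grows by a factor at most $n^k\le e^n$.

(iii) Take the largest $k$ allowed in (ii). The constant $C$ is enlarged as needed. □

One consequence is that no much smaller set of genotypes preserves the existence guarantee of [3].

**Corollary 1.** *Let $n$ and $k$ be as in Theorem 2(ii). The smallest set of permutations of $[n]$ that contains an optimal permutation for every graph on $[n]$ with $\vartheta=k$ has size between $(k/(eC))^n$ and $k^n$.*

**Proof.** One block permutation for each map $[n]\to[k]$ suffices. Conversely, relabel a graph attaining $f(n,k)$ uniformly at random. Each fixed permutation is optimal with probability $f(n,k)/n!\le(eC/k)^n$. Apply the union bound. □

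## 6. SPARSE GRAPHS

GCC was designed for sparse inputs, while the graphs above are dense. We now treat two sparse settings.

### 6.1 Graphs of Bounded Degree

**Theorem 3.** *Consider graphs of maximum degree at most $\Delta$ that have an optimal covering by maximal cliques. In each such graph, a fraction at least $(4\Delta+2)^{-n}$ of the permutations is optimal. For every sufficiently large $\Delta$, there are arbitrarily large such graphs in which this fraction is at most $(C'\ln^2\Delta\,\ln\ln\Delta/\Delta)^n$, where $C'$ is absolute.*

**Proof.** Pick a leader in each class of the covering. Draw an arc from a class to every other class that contains a neighbor of its leader. Out-degrees are at most $\Delta$, so the classes can be properly colored with $2\Delta+1$ colors. List the leaders of color 1, the other vertices of color 1, the leaders of color 2, and so on.

By induction, GCC reproduces the covering. A vertex cannot join a class of an earlier color, which is already a maximal clique. It cannot join another class of its own color, because it is not adjacent to that leader. The order inside each of the $4\Delta+2$ segments is arbitrary, which gives at least $n!/(4\Delta+2)^n$ permutations.

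For the upper bound, put $r=\lceil2^{20}\ln^2\Delta\,\ln\ln\Delta\rceil$ and $N=r\lfloor\Delta/r\rfloor\ge\Delta/2$. Take disjoint copies of the $N$-vertex graph from Theorem 2(i). A permutation is optimal exactly when it is optimal on each copy, and a random permutation orders the copies independently. The fraction is therefore at most $((Cr)^N/N!)^{n/N}\le(2eCr/\Delta)^n$. □

### 6.2 Planted Cliques of Constant Size

For planted cliques of fixed size $r$, Theorem 1 gives $(n!)^{1/r-o(1)}$ optimal permutations. A simpler construction shows that the exponent must tend to zero as $r$ grows, even if a small relative error is allowed.

**Theorem 4.** *Fix $r\ge16$ and let $d=\lceil\sqrt r\,\rceil$. For all sufficiently large $k$, there is a graph with $n=kr$ vertices and $O(n^{2-3/d})$ edges whose unique optimal covering consists of $k$ cliques of size $r$, and on which GCC uses at most $(1+r^{-3/2})k$ classes for at most $(n!)^{6/\sqrt r}$ permutations.*

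**Proof.** Implicit constants may depend on $r$. Start with $k$ disjoint $r$-cliques, again called rows. *Link* each pair of rows independently with probability $p=k^{-3/d}$. For each link, choose uniformly one of the $2r$ vertices as its center, and choose uniformly $d$ vertices of the other row. Join the center to the remaining $r-d$ vertices of that row.

The expected number of sets of $d$ pairwise linked rows is at most $k^{(3-d)/2}=o(1)$. So, with probability $1-o(1)$, there is no such set and there are at most $pk^2$ links. The edge bound follows.

In this event, consider a clique meeting several rows. It has at most $d-1$ parts. Since each link is a star, at most one part has more than one vertex, and no part has more than $r-d$. Thus every clique other than a row has at most $r-1$ vertices. If a covering has at most $(1+r^{-3/2})k$ classes, of which $k'$ are rows, then

$$kr\le k'+(r-1)(1+r^{-3/2})k,\qquad\text{so}\qquad k'\ge(1-r^{-1/2})k .$$

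It suffices to count pairs $(P,A)$, where $A$ is a set of at least $(1-r^{-1/2})k$ rows that GCC outputs as classes on $P$. We bound their expected number without conditioning.

Fix $(P,A)$, and order $A$ by $\prec$ as before. Call the first $r-d$ vertices of each row in $A$ *early*. For $i\in A$, let $x_i$ count the rows $j\in A$ with $i\prec j$ whose first vertex precedes some early vertex of row $i$. Each such pair of rows has, with probability

$$p'=p\Big/\Big(2r\binom rd\Big),$$

a link that is centered at this first vertex and omits exactly the last $d$ vertices of row $i$. Lemma 1 forbids such a link. Hence $(P,A)$ is counted with probability at most $\exp(-p'\sum_ix_i)$.

Now fix $A$, $\prec$ and the numbers $x_i$. There are at most $2^n$ choices for the set of early vertices. Build their order by inserting them row by row, from the $\prec$-last row to the $\prec$-first. When a vertex of row $i$ is inserted, the vertices before it come from row $i$ or from the $x_i$ rows just counted. So it has at most $r(x_i+1)$ possible positions. At most $dk+n/\sqrt r$ vertices are not early, and each has at most $n$ positions. The expected number of pairs is therefore at most

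$$2^k\,k!\;2^n\,n^{dk+n/\sqrt r}\Big(\sum_{x\ge0}(r(x+1))^re^{-p'x}\Big)^k .$$

The sum is $O((p')^{-(r+1)})=O(n^{3(r+1)/d})$. So the expectation is at most $2^{O(n)}n^{\gamma n}$, where

$$\gamma=\frac{1+d}r+\frac1{\sqrt r}+\frac{3(r+1)}{rd}\le\frac5{\sqrt r}+\frac2r+\frac3{r^{3/2}}<\frac6{\sqrt r}.$$

Markov's inequality completes the proof. □

## 7. CONCLUSION AND DISCUSSION

We showed that the existence of an optimal permutation for GCC admits little quantitative improvement. The least number of optimal permutations is $(\ln n)^{\Theta(n)}$. For $k\le cn/(\ln^2n\,\ln\ln n)$, the block permutations account for $f(n,k)$ up to a factor $2^{O(n)}$. In this range, the worst-case probability that a random permutation is optimal is $(\Theta(1/k))^n$. Up to a singly exponential factor, this is also the probability of guessing the label of every vertex directly.

These are statements about the representation and about non-adaptive sampling. They are not runtime lower bounds for IG, which uses the coverings that it has already constructed.

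Two gaps remain. The ratio $\ln f(n)/(n\ln\ln n)$ is located only between $1-o(1)$ and $2+o(1)$. For planted cliques of fixed size $r$, the worst-case exponent of $n!$ is located only between $1/r$ and $6/\sqrt r$. Narrowing them requires either cheaper ways to block the decoys' alternative cliques, or a source of optimal permutations beyond the block argument.
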